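# Learning Statistical Manifolds of Sequence Distributions with Almost Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold learning on $N$ probability distributions starts from their Hellinger or total variation distances. When each distribution is the joint law of a sequence of length $n$, a common histogram has exponentially many cells, and pairwise Monte Carlo comparison is quadratic in $N$. We show that both costs can be avoided for arbitrary distributions on sequences over a finite alphabet, provided their next-symbol probabilities can be queried. For fixed $\varepsilon$, our algorithm returns points in $O(\log N)$ dimensions. With high probability, their squared Euclidean distances reproduce all squared Hellinger distances, or all total variation distances, up to relative error $\varepsilon$ plus additive error $\delta$. The expected number of queries is $(Nn/\delta)(N/\delta)^{o(1)}$. For small $\varepsilon,\delta$ and $n\ge2\log_2(1/\delta)$, this is optimal up to the last factor. In contrast, if long sequences can only be drawn and evaluated whole, order $N^2$ calls are necessary. The method shares weighted particles among the distributions and moves each particle by the pooled law of those that use it. The guarantees are asymptotic, and the cost is exponential in $1/\varepsilon$.

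## 1 Introduction

A statistical manifold is a manifold whose points are probability distributions. To learn one from $N$ of its points, one finds the pairs that are close in a statistical distance and passes the resulting graph to a method such as ISOMAP (Carter et al. 2009). Computing all $N^2$ distances is the expensive step. Cheng, Panagiotelis and Hyndman (2021) avoid it for univariate data. They pool the distributions, cut the line at quantiles of the pooled law, and represent every distribution by a histogram on these common cells. Hellinger and total variation distances then become distances between vectors, to which fast neighbor searching applies.

This construction does not reach joint distributions. In the application of Cheng et al., a week of electricity use consists of 336 readings, each placed in one of 100 bins. A joint histogram would have $100^{336}$ cells. They add up the 336 marginal distances instead, which ignores dependence over time. The same obstacle arises for collections of fitted time series models, hidden Markov models or language models. Such models have very large sample spaces, but they all supply the conditional probabilities of the next symbol. We ask whether this access alone allows the geometry of $N$ distributions to be learned at a cost nearly linear in $N$.

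A single pair is well understood. One draws sequences and averages a bounded function of the likelihood ratio (Canonne and Rubinfeld 2014; Bhattacharyya et al. 2020). Price et al. (2026) study total variation estimation for a pair of autoregressive models. Repeating such an estimator over all pairs is quadratic. Evaluating every model on one common list of sequences, as Oyama et al. (2025) do to map language models, is also quadratic in the worst case. When most pairs are nearly singular, the list needs order $N$ sequences to represent every model.

Embeddings and hashing schemes for statistical distances (Vedaldi and Zisserman 2012; Abdullah et al. 2015; Chen et al. 2019) take explicit probability vectors as input. Tensor sketches (Ahle et al. 2020) handle the Hellinger distance between product distributions, but rely on their algebraic form. Shared random numbers can couple the models one symbol at a time (Daliri, Musco and Suresh 2024), but this does not detect close joint laws. For example, $n$ tosses of coins with biases $1/2$ and $1/2+n^{-2/3}$ have total variation distance tending to zero, while symbolwise coupling produces equal sequences with probability at most $\exp(-n^{1/3})$. We know of no earlier method for arbitrary sequence models that is subquadratic in $N$ and polynomial in $n$.

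Our main result, Theorem 1, gives a method that is almost linear in $N$ and linear in $n$. At any fixed accuracy, each model is queried along only $\exp(O(\sqrt{\log N}))$ sequences on average, whatever their length. This suffices to embed all Hellinger and total variation distances. No Markov property, smoothness or bound on likelihood ratios is assumed. For fixed relative error, the dependence on $N$, $n$ and the additive error $\delta$ is optimal up to a factor $(N/\delta)^{o(1)}$, in the range stated in Proposition 1.

The method applies the pooled reference of Cheng et al. locally. A particle is a growing sequence shared by a weighted group of models, and its next symbol is drawn from their pooled prediction. Each model keeps a clock that measures its accumulated disagreement with that prediction. As the clock advances, the model passes its weight to new particles. Two facts make this work. First, disagreement with the pool reveals the identity of the model, so its clocks add up to only about $\log N$, regardless of $n$. Second, the distribution of the time at which a model leaves a particle is Lipschitz in Hellinger distance. Close models therefore leave together, although the algorithm never compares them.

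Several ingredients are classical. Splitting of particles goes back to Kahn and Harris (1951), and importance sampling from mixtures is treated by Veach and Guibas (1995). Pairs of particle systems are coupled by Jacob, Lindsten and Schön (2016) and by Sen, Thiery and Jasra (2016). Shared Poisson processes are used as in Li and El Gamal (2018), and the squared sine window as in Kindler et al. (2008). The bound on the total clock adapts an inequality of Hutter and Muchnik (2007) for Bayesian mixtures. Our contribution is the clock-based rule for sharing particles, together with the proof that it preserves all pairwise distances at a cost per model that is subpolynomial in $N$.

Section 2 defines the estimator and proves the upper and lower bounds. Section 3 derives the consequences for neighborhood graphs and Fisher–Rao distances. Section 4 discusses limitations and open questions.

## 2 Distance estimation for sequence distributions

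### 2.1 Notation

Let $P_1,\dots,P_N$, with $N\ge2$, be distributions on $\Sigma^n$, where $|\Sigma|=q$. We call them models. A *query* specifies an index $i$ and a prefix $v$, and returns the next-symbol probability vector $P_i(\cdot\mid v)$. Running times count operations on real numbers, including elementary functions and draws of standard random variables. The letter $C$ denotes an absolute constant.

The two distances are given by
$$
H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)},\qquad TV(P,Q)=1-\sum_x\min\{P(x),Q(x)\},
$$
so $H^2\le TV$. We write $D$ for either $H^2$ or $TV$. For $0<p\le1$, define unit vectors
$$
\psi_{H^2}(p)=1\in\mathbb R,\qquad \psi_{TV}(p)=p^{-1/2}\mathbf 1_{[0,p]}\in L^2(0,1).
$$
Their inner products lie in $[0,1]$. In both cases, summing over the common support,
$$
D(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}\,\big\langle\psi_D(P(x)),\psi_D(Q(x))\big\rangle. \tag{1}
$$

We use two elementary facts. For two laws $\nu,\nu'$ of a finite sequence $(\xi_k)$, telescoping the affinities of the prefixes gives the chain rule
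$$
H^2(\nu,\nu')=\sum_k\int H^2\big(\nu(d\xi_k\mid\xi_{<k}),\nu'(d\xi_k\mid\xi_{<k})\big)\,\sqrt{\nu(d\xi_{<k})\,\nu'(d\xi_{<k})}. \tag{2}
$$
Also, $|\sinh z|\ge|z|$ implies
$$
\sqrt{ab}\,\log^2(a/b)\le4(\sqrt a-\sqrt b)^2,\qquad a,b>0. \tag{3}
$$

### 2.2 The shared particle estimator

Given $\varepsilon,\delta\in(0,1]$, set
$$
\eta=\frac{\varepsilon}{10},\qquad \zeta=\frac{\eta\delta}{100},\qquad K=\Big\lceil\tfrac1{10}\sqrt{\eta\log(N/\zeta)}\Big\rceil,\qquad L=\frac{200K}{\eta},
$$
$$
\beta=\log(K/\zeta),\qquad \theta=1+\sqrt{\beta/L},\qquad R=\exp(56\theta L+\beta/\theta).
$$
Here $K$ limits the number of generations of particles, $L$ sets the scale of the clocks, and $R$ limits the weights used in the output. Define
$$
\chi(z)=\frac2L\sin^2\Big(\frac{\pi z}L\Big)\mathbf 1_{[0,L]}(z),\qquad g(u)=\frac{\chi(\log u)}u,\qquad F(A)=\int_{A-L}^\infty\chi(z)\,dz.
$$
The function $g$ is a probability density supported on $[1,e^L]$, and $g\le1$. The function $F$ equals one on $[0,L]$ and decreases to zero at $2L$.

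For probability vectors $p,\bar p$ that are both positive at a symbol $y$, the *clock increment* is
$$
a(p,\bar p,y)=H^2(p,\bar p)+\kappa\Big(\log\frac{p(y)}{\bar p(y)}\Big),\qquad \kappa(z)=\log\cosh(z/2).
$$
The first term measures predictable disagreement. The second responds to a rare symbol with a large likelihood ratio.

A *particle* consists of a prefix $v$, a generation $k\le K$, and a weight $w_i\ge0$ and clock $A_i\ge0$ for each model. Model $i$ is *active* if $w_i>0$. Only active models are stored, and a particle with no active model is deleted.

A run begins with one particle of generation 1, with empty prefix, all weights one and all clocks zero. Each particle repeats the following steps, using fresh randomness, until its prefix has length $n$.

1. **Pool.** Query $p_i=P_i(\cdot\mid v)$ for each active $i$, and set $\bar p=\sum_iw_ip_i\big/\sum_iw_i$.

2. **Release weight.** For active $i$ and each $y$ with $p_i(y)>0$, set
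$$
b_i(y)=\frac{F(A_i+a(p_i,\bar p,y))}{F(A_i)},\qquad m_i(y)=w_i\,p_i(y)\,(1-b_i(y)).
$$
In all other cases set $b_i(y)=m_i(y)=0$.

3. **Branch.** If $k<K$, draw for each $y$ a unit-rate Poisson process on $(0,\infty)$, common to all models. Each point $u$ creates a particle of generation $k+1$ with prefix $vy$, zero clocks and weights $g(u/m_i(y))$. The weight is zero if $m_i(y)=0$. Only points below $e^L\max_im_i(y)$ need to be generated.

4. **Continue.** Draw $y\sim\bar p$ and append it to $v$. Multiply each $w_i$ by $p_i(y)b_i(y)/\bar p(y)$. For the models that remain active, add $a(p_i,\bar p,y)$ to $A_i$.

An active model always has $F(A_i)>0$ and $P_i(v)>0$, so the steps are well defined.

Consider a final particle $h$, with sequence $x_h\in\Sigma^n$. Let $\hat w_i(h)$ be its weight for model $i$ if that model's weight never exceeded $R$ along the line of descent to $h$. Otherwise let $\hat w_i(h)=0$. When $\hat w_i(h)>0$, model $i$ was queried at every proper prefix of $x_h$, so $P_i(x_h)$ is known. The run represents model $i$ by the sparse vector
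$$
\Phi_i=\Big(\sqrt{\hat w_i(h)/2}\;\psi_D(P_i(x_h))\Big)_h ,
$$
and estimates $D(P_i,P_j)$ by
$$
Y_{ij}=\|\Phi_i-\Phi_j\|^2. \tag{4}
$$
The final embedding concatenates independent runs and applies a Gaussian projection.

### 2.3 Proof of accuracy and cost

We begin with two deterministic lemmas.

**Lemma 1.** *Let $p,p',\bar p$ be probability vectors. In (a) and (b), suppose that $p\ll\bar p$ and $y\sim p$, and write $z=\log(p(y)/\bar p(y))$ and $a=a(p,\bar p,y)$.*

*(a) $\mathbb E\exp(-z/2+a/2)\le1$.*

*(b) $\mathbb E\exp(\theta z-28\theta^2a)\le1$ for every $\theta\ge1$.*

*(c) If $p(y),p'(y),\bar p(y)>0$, then*
$$
\Big(\sqrt{a(p,\bar p,y)}-\sqrt{a(p',\bar p,y)}\Big)^2\le H^2(p,p')+\frac18\log^2\frac{p(y)}{p'(y)}.
$$

*Proof.* (a) Write $H=H(p,\bar p)$. We have $\sqrt{p\bar p}\cosh(z/2)=(p+\bar p)/2$ and $\sqrt c\le(1+c)/2$. The expectation therefore equals
$$
e^{H^2/2}\sum_{y:p(y)>0}\sqrt{p\bar p}\,\sqrt{\cosh(z/2)}\le e^{H^2/2}(1-H^2/2)\le1.
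$$

(b) For $|z|\le1$ we have $\kappa(z)\ge\log(1+z^2/8)\ge z^2/9$. By convexity, $\kappa(z)\ge|z|/9$ for $|z|>1$. Put $f=\exp(\theta z-28\theta^2\kappa(z))$. We claim that at every symbol
$$
pf\le p+\theta(p-\bar p)+14\theta^2(\sqrt p-\sqrt{\bar p})^2, \tag{5}
$$
with $pf=0$ where $p=0$.

If $|z|\le1$, the inequalities $e^{s-s^2}\le1+s+s^2$ and $z\le1-e^{-z}+z^2$ give
$$
f\le1+\theta(1-e^{-z})+2\theta^2z^2.
$$
Moreover $pz^2\le4e^{1/2}(\sqrt p-\sqrt{\bar p})^2$ by (3), so (5) holds. If $|z|>1$ or $p=0$, then $pf\le p$ and $|p-\bar p|\le\coth(1/4)(\sqrt p-\sqrt{\bar p})^2$. Since $\coth(1/4)<5$, (5) holds again. Summing (5) gives $\mathbb Ef\le1+28\theta^2H^2\le e^{28\theta^2H^2}$, which proves (b).

(c) The inequality $\tanh^2s\le2\log\cosh s$ shows that $\sqrt\kappa$ is Lipschitz with constant $8^{-1/2}$. Now $\sqrt a$ is the Euclidean norm of $(H(p,\bar p),\sqrt{\kappa(z)})$. The claim follows from the triangle inequalities for this norm and for $H$. ∎

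**Lemma 2.** *For $s\in[0,\infty)^m$, put $A_t=\sum_{l\le t}s_l^2$. Define a distribution on $\{1,\dots,m,\infty\}$ by*
$$
\alpha_s(t)=F(A_{t-1})-F(A_t),\qquad \alpha_s(\infty)=F(A_m).
$$
*Then $H^2(\alpha_s,\alpha_{s'})\le54L^{-1}\|s-s'\|^2$, for every $m$.*

*Proof.* Let $\varphi(A)=\sqrt{\chi(A-L)}$. This function is Lipschitz and supported on $[L,2L]$, with $\|\varphi\|_\infty=\sqrt{2/L}$ and $\|\varphi'\|_2=\pi/L$. Define $V(s)\in L^2(0,1)^m\oplus L^2(0,\infty)$ by
$$
V_t(\xi)=s_t\,\varphi(A_{t-1}+\xi s_t^2),\qquad V_\infty(\xi)=\varphi(A_m+\xi).
$$
Each component has norm $\sqrt{\alpha_s(t)}$. Hence $2H^2(\alpha_s,\alpha_{s'})\le\|V(s)-V(s')\|^2$.

Differentiate $V$ in a direction $\dot s$. Differentiating the factors $s_t$ contributes a vector of norm at most $\|\varphi\|_\infty\|\dot s\|$. Wherever $\varphi'\ne0$, its argument is at most $2L$. By Cauchy–Schwarz, the derivative of that argument is then at most $2\sqrt{2L}\|\dot s\|$ in absolute value. Furthermore,
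$$
\sum_t\int_0^1s_t^2\,\varphi'(A_{t-1}+\xi s_t^2)^2\,d\xi+\int_0^\infty\varphi'(A_m+\xi)^2\,d\xi=\|\varphi'\|_2^2.
$$
Thus $\|\dot V\|\le(1+2\pi)\sqrt{2/L}\,\|\dot s\|$. Integrate along the segment from $s$ to $s'$, and use $(1+2\pi)^2<54$. ∎

We next describe the particle system from the viewpoint of one model. The *history* of a particle lists its symbols, each accompanied by a record. The record is $\circ$ if the symbol was appended in Step 4, and is the mark $u$ if it was appended in Step 3. The entire state of a particle, including its pooled prediction, is a deterministic function of its history. Densities of histories refer to Lebesgue measure on marks and counting measure on everything else.

Define a probability law $P_i^+$ on histories of length $n$ as follows. At the current history, draw $y\sim p_i$. With probability $b_i(y)$, record $\circ$. Otherwise the model *exits*. On exit from a generation $k<K$, record a mark with density $g(u/m_i(y))/m_i(y)$ and continue from the corresponding child. On exit from generation $K$, record $\dagger$ and complete the sequence according to $P_i$, with all later records equal to $\dagger$.

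Let $\tau_1,\dots,\tau_K$ be the exit times, with $\tau_k=\infty$ if there is no $k$th exit. Let $u_1,\dots,u_{K-1}$ be the marks. The law of each symbol does not depend on earlier records, so the sequence has marginal law $P_i$ under $P_i^+$.

**Lemma 3.** *For a particle history $h$, let $\mu(h)$ be the product of the pooled probabilities $\bar p(y)$ over its steps with record $\circ$. At each length, the histories produced by a run have intensity $\mu$. Moreover,*
$$
P_i^+(h)=w_i(h)\,\mu(h)\qquad\text{for every }i.
$$

*Proof.* Both statements hold for the empty history. A continuation multiplies the intensity by $\bar p(y)$, and multiplies both sides of the identity by $p_i(y)b_i(y)$. A branching has unit intensity in $u$. If $m_i(y)>0$, it changes the density $w_i\mu$ to
$$
w_i\mu\cdot p_i(y)(1-b_i(y))\cdot\frac{g(u/m_i(y))}{m_i(y)}=g(u/m_i(y))\,\mu,
$$
as required. If $m_i(y)=0$, both sides vanish. ∎

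The next lemma shows that the limits $K$ and $R$ discard little mass. Its first half is where pooling is used.

**Lemma 4.** *Under $P_i^+$, the probability that $\tau_K<\infty$, or that the weight of model $i$ exceeds $R$ before $\tau_K$, is at most $2\zeta$.*

*Proof.* Let $h_t$ be the history at time $t$. Let $z_t$ and $a_t$ be the log ratio and clock increment of model $i$ at that step. Put
$$
U_t=\frac{\sum_jP_j^+(h_t)}{P_i^+(h_t)}.
$$
Then $U_t\ge1$ and $U_0=N$. For $t\le\tau_K$, Lemma 3 shows that $P_j^+(h_{t-1})$ is proportional to $w_j$. Integrating over the record at time $t$ therefore gives
$$
\mathbb E[U_t\mid h_{t-1},x_t=y]\le\frac{\sum_jw_jp_j(y)}{w_ip_i(y)}=U_{t-1}\frac{\bar p(y)}{p_i(y)}.
$$
By Jensen's inequality and Lemma 1(a), the process $\sqrt{U_t}\exp(\frac12\sum_{l\le t}a_l)$, stopped at $\tau_K$, is a supermartingale. An exit requires the clock of the current generation to exceed $L$. Hence
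$$
P_i^+(\tau_K<\infty)\le\sqrt N\,e^{-KL/2}\le\zeta.
$$

Within one generation, the weight equals its initial value times $\exp(\sum z_t)F(\sum a_t)$, with sums over the steps of that generation. The initial value is at most one. A weight above $R$ thus requires $\sum z_t>\log R$ and $\sum a_t<2L$. By Lemma 1(b) and the maximal inequality for nonnegative supermartingales, this has probability at most
$$
R^{-\theta}e^{56\theta^2L}=e^{-\beta}=\zeta/K.
$$
Summing over the $K$ generations completes the proof. ∎

Lemma 3 says that the particles are importance samples for the laws $P_i^+$. We must therefore show that the records add little to the distance between any two models.

**Lemma 5.** *For all $i,j$,*
$$
H^2(P_i^+,P_j^+)\le(1+\eta)H^2(P_i,P_j).
$$

*Proof.* Write $H_+=H(P_i^+,P_j^+)$ and $H=H(P_i,P_j)$. For $x$ in the common support of $P_i$ and $P_j$, let $\Delta(x)$ be the squared Hellinger distance between the two conditional laws of
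$$
(\tau_1,u_1,\dots,u_{K-1},\tau_K)
$$
given $x$. Then
$$
H_+^2-H^2=\sum_x\sqrt{P_i(x)P_j(x)}\,\Delta(x). \tag{6}
$$
The density of $P_i^+$ is $P_i(x)$ times the successive probabilities or densities of the records. Thus, given $x$, the records are generated by the same rules as before. Apply (2) to $\Delta(x)$, taking the variables in the displayed order. Variables following an infinite exit time are constant and contribute nothing. We bound the contribution of each remaining variable to (6).

*Exit times.* Fix $x$ and values of the variables preceding $\tau_k$ that have positive density under both laws. Both models are then active at the birth of the same particle. Follow this particle along $x$ without branching, until time $n$ or until both models are inactive.

At each of these steps the pooled vector $\bar p_t$ is the same for the two models, and $\bar p_t(x_t)>0$. Put
$$
s_{i,t}=\sqrt{a\big(P_i(\cdot\mid x_{<t}),\bar p_t,x_t\big)},
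$$
using this formula even after model $i$ becomes inactive. Define $s_{j,t}$ likewise. The factors $b_i$ telescope, so the two conditional laws of $\tau_k$, counted from the birth of the particle, are $\alpha_{s_i}$ and $\alpha_{s_j}$. By Lemmas 1(c) and 2, their squared Hellinger distance is at most $54S(x)/L$, where
$$
S(x)=\sum_{t=1}^n\Big[H^2\big(P_i(\cdot\mid x_{<t}),P_j(\cdot\mid x_{<t})\big)+\frac18\log^2\frac{P_i(x_t\mid x_{<t})}{P_j(x_t\mid x_{<t})}\Big].
$$
This bound does not involve the other models or the earlier records.

By Cauchy–Schwarz, summing $\sqrt{P_iP_j}$ over all extensions of a prefix gives at most its value at that prefix. Applying (3) to the logarithmic terms, and then (2) to $P_i$ and $P_j$, we obtain
$$
\sum_x\sqrt{P_i(x)P_j(x)}\,S(x)\le2H^2.
$$
Each exit time therefore contributes at most $108H^2/L$ to (6).

*Marks.* Given the preceding variables, $\log u_k$ has density $\chi(\cdot-\log m_i)$ under model $i$, where $m_i$ is the weight released at the exit. Since $\|(\sqrt\chi)'\|_2=\pi/L$, the squared Hellinger distance between the two laws of the mark is at most
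$$
\frac{\pi^2}{2L^2}\log^2\frac{m_i}{m_j}.
$$
Let $\nu_i$ be the density of $(x_{\le\tau_k},\tau_1,u_1,\dots,\tau_k)$ under $P_i^+$, restricted to $\tau_k<\infty$. By Lemma 3, $\nu_i$ equals $m_i$ times the intensity of the parent history. Consequently $m_i/m_j=\nu_i/\nu_j$.

Sum over the symbols after $\tau_k$ as above, and apply (3). The contribution of $u_k$ to (6) is at most
$$
\frac{\pi^2}{2L^2}\int\sqrt{\nu_i\nu_j}\,\log^2\frac{\nu_i}{\nu_j}\le\frac{2\pi^2}{L^2}\int(\sqrt{\nu_i}-\sqrt{\nu_j})^2\le\frac{40}{L^2}H_+^2.
$$
The last step is the data processing inequality for Hellinger distance.

Adding the contributions gives
$$
H_+^2\le\Big(1+\frac{108K}L\Big)H^2+\frac{40K}{L^2}H_+^2\le(1+0.54\eta)H^2+\frac{\eta}{1000}H_+^2,
$$
because $K/L=\eta/200$ and $L\ge200$. Rearranging proves the lemma. ∎

The last lemma controls the fluctuations of a run, again with no dependence on $n$.

**Lemma 6.** *Let $Z_i=\sum_h\hat w_i(h)$, summed over the final particles, and let $G=(K+1)R$. Then $\mathbb Ee^{Z_i/G}\le2$.*

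*Proof.* Put $\lambda_k=1/(kR)$, so that $\lambda_{K+1}=1/G$. For $0\le m\le w\le R$, concavity of the logarithm gives
$$
\log(1+\lambda_kw)-\log(1+\lambda_k(w-m))\ge\frac{\lambda_km}{1+\lambda_kR}=\lambda_{k+1}m. \tag{7}
$$
Consider a particle of generation $k$ with current weight $w$ for model $i$. Let $Z$ be the contribution to $Z_i$ of this particle and its future descendants. We show by backward induction on the prefix length that, conditionally on its history,
$$
\mathbb Ee^{Z/G}\le1+\lambda_kw.
$$
If the weight is zero or has ever exceeded $R$, then $Z=0$ and the bound holds. Otherwise, at length $n$, it follows from (7) with $m=w$.

At a shorter length, put $m=\sum_ym_i(y)$. The continuing weight has mean $w-m$. For a unit-rate Poisson process,
$$
\mathbb E\prod_u\big(1+\lambda_{k+1}g(u/m_i(y))\big)=e^{\lambda_{k+1}m_i(y)}.
$$
Independence and the induction hypothesis give $\mathbb Ee^{Z/G}\le(1+\lambda_k(w-m))e^{\lambda_{k+1}m}$. This also holds when $k=K$ and no children are created. By (7), the right side is at most $1+\lambda_kw$. At the initial particle the bound is $1+1/R\le2$. ∎

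We can now prove the main result.

**Theorem 1.** *Let $P_1,\dots,P_N$ be arbitrary distributions on $\Sigma^n$, accessible through next-symbol queries. For $\varepsilon,\delta\in(0,1]$, put*
$$
\Lambda=\frac1\varepsilon+\sqrt{\frac{\log(N/\delta)}\varepsilon},\qquad B=\exp\Big\{C\Big(\Lambda+\sqrt{\Lambda\log(1/\delta)}\Big)\Big\}.
$$
*There is a randomized algorithm that returns, for each $D\in\{H^2,TV\}$, points $y_1^D,\dots,y_N^D$ in dimension $O(\varepsilon^{-2}\log N)$ with the following property. With probability at least $1-1/(2N)$,*
$$
\Big|\,\|y_i^D-y_j^D\|^2-D(P_i,P_j)\Big|\le\varepsilon D(P_i,P_j)+\delta\qquad\text{for all }i,j\text{ and both }D. \tag{8}
$$
*The expected number of queries to each model is at most $nB/\delta$. The expected total running time is $O(NnqB/\delta)$.*

For fixed $\varepsilon$, we have $B\le\exp(O(\log^{3/4}(N/\delta)))=(N/\delta)^{o(1)}$. If $\delta$ is also fixed, then $B=\exp(O(\sqrt{\log N}))$.

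*Proof.* We bound the bias, the sampling error and the projection error in turn. Fix a pair $i,j$ and abbreviate $D=D(P_i,P_j)$ and $Y=Y_{ij}$.

*Bias.* On histories of length $n$, define the square integrable function
$$
f_i(h)=\sqrt{P_i^+(h)/2}\;\psi_D(P_i(x_h)).
$$
Let $D_+=\|f_i-f_j\|^2$. Integrating over the records and using (1),
$$
D_+-D=\sum_x\sqrt{P_i(x)P_j(x)}\,\big\langle\psi_D(P_i(x)),\psi_D(P_j(x))\big\rangle\,\Delta(x).
$$
By (6) and Lemma 5, this lies between $0$ and $\eta H^2(P_i,P_j)$. Since $H^2\le TV$, we have $D\le D_+\le(1+\eta)D$ for both choices of $D$.

Let $\hat f_i$ be $f_i$ set to zero on the event in Lemma 4. Then $\|f_i-\hat f_i\|^2\le\zeta$, and Lemma 3 gives $\mathbb EY=\|\hat f_i-\hat f_j\|^2$. Hence $|\sqrt{\mathbb EY}-\sqrt{D_+}|\le2\sqrt\zeta$, which implies $|\mathbb EY-D_+|\le\eta D_++8\zeta/\eta$. Therefore
$$
|\mathbb EY-D|\le3\eta D+0.08\,\delta. \tag{9}
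$$

*Sampling error.* Since $\langle\Phi_i,\Phi_j\rangle\ge0$, we have $0\le Y\le(Z_i+Z_j)/2$. Lemma 6 and convexity give $\mathbb Ee^{Y/G}\le2$.

Put $T=4G\log(8G/\delta)$ and let $|\lambda|\le1/T$. On the event $Y>T$,
$$
Y^2e^{|\lambda|Y}\le32G^2e^{Y/(2G)}\le32G^2e^{-T/(2G)}e^{Y/G}=\tfrac12\delta^2e^{Y/G}.
$$
On its complement, $Y^2e^{|\lambda|Y}\le eTY$. Thus $\mathbb E[Y^2e^{|\lambda|Y}]\le3T(\mathbb EY+\delta)$, and Taylor's theorem gives
$$
\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\tfrac32\lambda^2T(\mathbb EY+\delta).
$$
Let $\bar Y$ be the mean of $Y$ over
$$
M=\big\lceil30\,T\eta^{-2}\delta^{-1}\log(2N)\big\rceil
$$
independent runs. Chernoff's bound with $\lambda=\pm\eta/(3T)$ yields
$$
\Pr\big\{|\bar Y-\mathbb EY|>\eta(\mathbb EY+\delta)\big\}\le2e^{-M\eta^2\delta/(6T)}\le2(2N)^{-5}.
$$
Combine this with (9) and take a union bound. With probability at least $1-1/(4N)$,
$$
|\bar Y-D|\le5\eta D+\delta/4 \tag{10}
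$$
for all pairs and both distances.

*Projection.* Attach an independent standard Brownian motion $W_h$ to each final particle of each run. For $D=TV$, form the coordinate
$$
\frac1{\sqrt{2M}}\sum_{h:\hat w_i(h)>0}\sqrt{\hat w_i(h)}\;\frac{W_h(P_i(x_h))}{\sqrt{P_i(x_h)}}.
$$
For $D=H^2$, replace the last fraction by $W_h(1)$. Given the runs, the difference between the coordinates of models $i$ and $j$ is a centered Gaussian with variance $\bar Y$.

Let $y_i^D$ consist of $J=\lceil C\eta^{-2}\log(2N)\rceil$ independent such coordinates, divided by $\sqrt J$. By chi-squared concentration, as in the lemma of Johnson and Lindenstrauss (1984), every squared distance lies within a factor $1\pm\eta$ of the corresponding $\bar Y$, with probability at least $1-1/(4N)$. Together with (10), this gives an error of at most $7\eta D+\delta/2$, proving (8).

*Cost.* By Lemma 3, the expected total weight released by model $i$ in generation $k$ of a run is $P_i^+(\tau_k<\infty)\le1$. Released weight $m$ makes the model active in at most $e^Lm$ children on average. The model is therefore active in at most $Ke^L$ particles per run on average, and each particle queries it at most $n$ times. Its expected number of queries is at most $nMKe^L$.

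We have $L=O(\Lambda)$ and $\beta=\log(1/\delta)+\log(L/2)$. Consequently
$$
\log R\le56L+57\sqrt{L\beta}=O\big(\Lambda+\sqrt{\Lambda\log(1/\delta)}\big).
$$
Each of $K$, $\eta^{-1}$, $\log(2N)$ and $\log(8G/\delta)$ is at most $e^{O(L)}$. Hence $MKe^L\le B/\delta$.

Steps 1, 2 and 4 take $O(q)$ operations per query. In Step 3 the Poisson points are generated in increasing order, and model $i$ scans only those below $e^Lm_i(y)$. The expected number scanned is covered by the preceding count. Finally, each Brownian motion is needed only at the probabilities of the models active in its particle. Sorting these and generating the $J$ coordinates adds a factor that is absorbed into $B$. ∎

### 2.4 Lower bounds

The first part of the next result shows that Theorem 1 is optimal up to the factor $B$. The second shows that access to conditional probabilities is essential.

**Proposition 1.** *Let $\Sigma=\{0,1\}$, $\varepsilon\le1/2$ and $\delta\le1/8$. Consider any algorithm that, on every input, estimates all values of either distance $D$ to the accuracy in (8) with probability at least $2/3$.*

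*(a) If $n\ge2\log_2(1/\delta)$ and the algorithm uses next-symbol queries, it makes at least $Nn/(96\delta)$ queries in expectation on some input.*

*(b) Suppose instead that it can only draw a complete sequence from a chosen $P_i$, or evaluate $P_i(x)$ at a complete sequence. If $n\ge C\log N$, it needs $\Omega(N^2)$ calls in the worst case.*

*Proof.* (a) Let $k=\lfloor\log_2(1/(8\delta))\rfloor$. In the null input, every model emits $k$ fair bits and then emits zero after every longer prefix. All distances are zero.

For an alternative, choose a model, a word $v\in\{0,1\}^k$ and an integer $0\le l<n-k$. Make that model emit one after the prefix $v0^l$. Its distance $D$ from every other model becomes $2^{-k}\ge8\delta$, so accurate estimates distinguish the two inputs.

The inputs differ in the answer to a single query. That query must therefore be made with probability at least $1/3$ under the null. There are $N2^k(n-k)\ge Nn/(32\delta)$ such queries, which proves the bound.

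(b) Take disjoint sets $S_1,\dots,S_N\subset\{0,1\}^n$ of size $s=2^{\lfloor n/2\rfloor}$, and a uniformly random permutation $\sigma$ of $\{0,1\}^n$. Under the null, $P_i$ is uniform on $\sigma(S_i)$, and all distances equal one. Under the alternative, choose a uniformly random pair $i<j$ and replace $P_j$ by $P_i$. Accurate estimates distinguish these cases.

Compare each oracle with an idealized one. In the latter, draws return independent uniform strings. Evaluation of $P_j$ at $x$ returns $1/s$ if $x$ was previously drawn from a model equal to $P_j$, and zero otherwise.

Generate $\sigma$ only as its values are needed. The real and idealized oracles can then be coupled to agree, with all drawn strings distinct, unless one of three events occurs:

- an element of some $S_i$ is drawn twice;
- a new uniform string equals a string already seen;
- an evaluated string that has not been drawn has its preimage in $\bigcup_iS_i$.

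For $Q\le N^2$ calls, these events have total probability $O(Q^2/s+QNs/2^n)$. This is below $1/100$ when $C$ is large enough.

With distinct draws, each idealized evaluation tests at most one pair for equality. The probability of testing the randomly chosen pair is at most $Q/\binom N2$. Distinguishing the cases thus requires $Q/\binom N2+3/100\ge1/3$. ∎

## 3 Nearest neighbor searching and manifold learning

### 3.1 Neighborhood graphs

Once the points of Theorem 1 are available, neighbor searching needs no further queries. We use the following form of the hashing result of Andoni and Indyk (2006). Fix $c>1$ and a squared radius $\rho$. In dimension $O(\log N)$ there is a random hash function, constructed and evaluated in time $N^{o(1)}$, with two properties. Points at squared distance at most $\rho$ collide with probability at least $N^{-1/c-o(1)}$. Points at squared distance above $c\rho$ collide with probability at most $1/N$.

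**Corollary 1.** *Fix $\varepsilon\in(0,1]$, $c>1$ and $D\in\{H^2,TV\}$. For $\gamma\in(0,1]$, let $E$ be the number of pairs with $D(P_i,P_j)\le2c\gamma$. With next-symbol queries, one can construct a graph that, with probability at least $1-1/N$, contains every pair with $D\le\gamma$ and no pair with $D>(1+\varepsilon)\gamma$. The expected time is*
$$
\frac{Nnq}\gamma\Big(\frac N\gamma\Big)^{o(1)}+N^{1/c+o(1)}(N+E).
$$

*Proof.* Apply Theorem 1 with relative error $\varepsilon/5$ and additive error $\varepsilon\gamma/5$. Put $\rho=(1+2\varepsilon/5)\gamma$. On the event (8), a pair with $D\le\gamma$ has squared embedded distance at most $\rho$. Squared embedded distance at most $\rho$ implies $D\le(1+\varepsilon)\gamma$, and squared embedded distance at most $c\rho$ implies $D\le2c\gamma$.

Use $N^{1/c+o(1)}$ independent hash functions, enough for every pair within squared distance $\rho$ to collide at least once with probability at least $1-1/(2N)$. Keep the colliding pairs whose squared embedded distance is at most $\rho$.

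On the event (8), each hash function produces at most $N+E$ colliding pairs in expectation. The complementary event has probability at most $1/(2N)$ and so adds only $O(N)$ to this expectation. ∎

For example, suppose that $\gamma\to0$ with $\gamma=N^{-o(1)}$, and that each model has $N^{o(1)}$ others with $D\le1/4$. Then $c$ can be taken arbitrarily large, and the whole construction takes time $N^{1+o(1)}nq$.

### 3.2 Fisher–Rao distances

Suppose now that the models lie on a compact connected statistical manifold $\mathcal M$. Let $d_{\mathcal M}$ be its Fisher–Rao geodesic distance divided by $\sqrt8$. This is the length distance induced by $H$, so $H\le d_{\mathcal M}$. The usual argument for ISOMAP (Bernstein et al. 2000) applies to the graph above.

**Corollary 2.** *Let $0<\varepsilon\le1/4$ and $0<r\le1$. Assume that every point of $\mathcal M$ is within geodesic distance $\varepsilon r$ of some $P_i$, and that $d_{\mathcal M}\le(1+\varepsilon)H$ whenever $H\le2r$. Construct the graph of Corollary 1 with $D=H^2$ and $\gamma=r^2$. Let $\ell_{ij}$ be the number of edges in a shortest path from $i$ to $j$. With probability at least $1-1/N$,*
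$$
\frac{d_{\mathcal M}(P_i,P_j)}{(1+\varepsilon)^2}\le r\,\ell_{ij}\le\frac{d_{\mathcal M}(P_i,P_j)}{1-2\varepsilon}+r\qquad\text{for all }i,j.
$$

*Proof.* Every edge has $H\le(1+\varepsilon)r$, and hence geodesic length at most $(1+\varepsilon)^2r$. This gives the first inequality. For the second, divide a minimizing geodesic into $\lceil d_{\mathcal M}(P_i,P_j)/((1-2\varepsilon)r)\rceil$ equal pieces. Replace each interior division point by a model within distance $\varepsilon r$. Consecutive models then have $H\le r$, so they coincide or are joined by an edge. ∎

## 4 Conclusions

Given next-symbol probabilities, all pairwise Hellinger and total variation distances among $N$ sequence distributions can be embedded, at fixed accuracy, for $N^{o(1)}$ times the query cost of drawing one sequence from each. The pooled reference of Cheng et al. (2021) thus has a counterpart for joint laws of any length. The pool is formed separately at each particle, among the models that still use it.

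The result has two limitations. It requires exact conditional probabilities, so when the models are fitted to data it estimates distances between the fitted models. Its constants are also very large, and its cost is exponential in $1/\varepsilon$. We have not run experiments and make no claim about practical speed with the parameters used in the proof.

Three questions remain open. The first is whether the factor $B$ can be made polynomial in $\log(N/\delta)$ and $1/\varepsilon$. The second is which assumptions on the models remove the factor $1/\delta$, which in Proposition 1 is caused by differences confined to rare prefixes. The third is whether much smaller clocks and windows give useful neighborhood graphs on real collections of time series.
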